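# Heaviside RNN Language Models and Probabilistic Automata: A Proof by Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Svete and Cotterell (2023) proved that Elman language models with Heaviside activations define the same distributions as deterministic probabilistic finite-state automata. They also showed that $|\Sigma||Q|$ neurons suffice for an automaton with alphabet $\Sigma$ and states $Q$. Their proof and its later variants follow Minsky in wiring the automaton into the network with logical gates. We give a proof that needs no gates. We write the transition table as a list and let the hidden state be a position in that list, written in unary. Unary vectors form a basis, so both the automaton's state and its next-symbol logits are linear functions of the hidden state. The network has the same size as before, and its recurrence matrix has rank one. We also revisit the accompanying $\Omega(|\Sigma||Q|)$ lower bound. It fails for real output weights, but it holds for a family of softmax models whose output weights may be $-\infty$.

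## 1 Introduction

Fix a finite, non-empty set $\Sigma$, the **alphabet**. A **language model** (LM) assigns probabilities, summing to one, to the strings in $\Sigma^*$. Svete and Cotterell (2023, Thm. 4.1) identified the LMs of Heaviside recurrent neural networks (RNNs) with those of deterministic probabilistic finite-state automata. How little does one need in order to prove this?

One direction is immediate, since such a network has finitely many hidden states. The other faces an obstacle. An automaton may combine its state and its input arbitrarily, whereas a neuron can only add their contributions and apply a threshold. The standard answer goes back to Minsky (1954) and assigns a neuron to each state–symbol pair. The recurrence proposes all successors of the current state, and a conjunction or mask driven by the input discards the wrong ones. All proofs of the theorem that we know take this route (§7).

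We observe that addition already combines the two without loss. If the states are $1,\dots,N$ and the symbols are $0,1,\dots$, then the sum $q+Ny$ determines both $q$ and $y$. The transition table is therefore a function of one integer, and any such function on a finite interval is a linear combination of steps. Interpolation by steps is a classical device for feedforward networks (Huang and Huang, 1991; Sartori and Antsaklis, 1991). Here it supplies the transitions and the probabilities together.

Table 1 compares the two approaches. The whole proof of the equivalence is in §4. The size bounds in §5 are independent of it and are proved in Appendix A.

| | Minsky-style proofs | This proof |
|---|---|---|
| Hidden state | one-hot state–symbol pair | one integer, in unary |
| Combining state and input | propose successors, then gate them | add two integers |
| Storage of transitions | incidence matrix | one vector |
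| Fact about neurons used | they compute AND or a mask | unary vectors form a basis |

*Table 1: Two ways to simulate an automaton with $|\Sigma||Q|$ neurons.*

## 2 Deterministic Finite-state Language Models

Let $\overline\Sigma=\Sigma\cup\{\mathrm{EOS}\}$, where $\mathrm{EOS}$ marks the end of a string. Both kinds of model give a distribution over $\overline\Sigma$ after every prefix. They assign to $\boldsymbol y=y_1\cdots y_T$ the weight

$$p(\boldsymbol y)=p(\mathrm{EOS}\mid\boldsymbol y)\prod_{t=1}^{T}p(y_t\mid\boldsymbol y_{<t}).\tag{1}$$

Models that assign the same weight to every string are **weakly equivalent**. By (1), it suffices that their next-symbol distributions agree after every prefix.

**Definition 2.1.** A **deterministic probabilistic finite-state automaton** (DPFSA) consists of a finite set $Q$, an initial state $q_\iota\in Q$, a map $\delta\colon Q\times\Sigma\to Q$, and a distribution $p_q$ over $\overline\Sigma$ for each $q\in Q$. It visits the states $q_0=q_\iota$ and $q_t=\delta(q_{t-1},y_t)$. Its next-symbol distribution after $y_1\cdots y_t$ is $p_{q_t}$.

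In the notation of weighted automata, $p_q(y)$ is the weight of leaving $q$ on $y$, and $p_q(\mathrm{EOS})$ is the final weight. An absent transition becomes a self-loop of weight zero, so making $\delta$ total adds no states.

## 3 Heaviside Recurrent Language Models

Write $H(x)=\mathbb 1\{x>0\}$, applied to vectors entry by entry. Let $\mathbf e_i$ denote a unit vector and $\mathbf 1$ the all-ones vector.

**Definition 3.1.** A **Heaviside Elman RNN** (HRNN) of **size** $D$ has an initial vector $\mathbf h_0\in\mathbb R^D$ and the update

$$\mathbf h_t=H(\mathbf U\mathbf h_{t-1}+\mathbf V\mathbf e_{y_t}+\mathbf b),\tag{2}$$

with real parameters $\mathbf U,\mathbf V,\mathbf b$. An **HRNN LM** also has an output matrix $\mathbf E\in\mathbb R^{|\overline\Sigma|\times D}$ and a **projection** $\mathbf f$ from $\mathbb R^{|\overline\Sigma|}$ to the distributions over $\overline\Sigma$. Its next-symbol distribution after $y_1\cdots y_t$ is $\mathbf f(\mathbf E\mathbf h_t)$.

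Any other symbol embedding can be absorbed into $\mathbf V$. Two projections are standard. **Sparsemax** (Martins and Astudillo, 2016) returns the nearest distribution in Euclidean distance, so its range contains every distribution. **Softmax** exponentiates and normalizes, so its range consists of the strictly positive distributions.

**On infinite weights.** Definition 3.1 is the model of Svete and Cotterell (2023, Defs. 3.1, 3.2 and 3.4). To obtain zeros from softmax, they also consider entries $-\infty$ in $\mathbf E$. For binary $\mathbf h$, the product $\mathbf E\mathbf h$ then means the sum of the active columns. We call this variant **extended softmax** and treat it in §5.2.

## 4 Equivalence of HRNN LMs and DPFSAs

**Theorem 4.1** (Svete and Cotterell, 2023). *HRNN LMs and DPFSAs define the same LMs. Size $|\Sigma||Q|$ suffices to represent a DPFSA with states $Q$.*

We prove one lemma for each direction.

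### 4.1 From Networks to Automata

**Lemma 4.1.** *Every HRNN LM is weakly equivalent to a DPFSA.*

*Proof.* The usual argument applies. Take $Q=\{0,1\}^D\cup\{\mathbf h_0\}$ and $q_\iota=\mathbf h_0$. Let $\delta$ be the update (2), and put $p_{\mathbf h}=\mathbf f(\mathbf E\mathbf h)$. Then $q_t=\mathbf h_t$ on every input, so the next-symbol distributions agree. ∎

### 4.2 From Automata to Networks

**Lemma 4.2.** *Every DPFSA is weakly equivalent to an HRNN LM of size $|\Sigma||Q|$. One may use any projection $\mathbf f$ whose range contains all the $p_q$, in particular sparsemax.*

*Proof.* Put $N=|Q|$ and $M=|\Sigma||Q|$. Number the states $1,\dots,N$ and the symbols $0,\dots,|\Sigma|-1$. Choose logits $\boldsymbol\ell_q$ with $\mathbf f(\boldsymbol\ell_q)=p_q$. Since $q+Ny$ takes each value $1,\dots,M$ exactly once, we can list the initial state and the transition table as

$$s_0=q_\iota,\qquad s_{q+Ny}=\delta(q,y).$$

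**Interpolating the list.** Let $\boldsymbol\theta(z)=\big(H(z+1-j)\big)_{j=0}^{M}$. For $z=0,\dots,M$, this vector consists of $z+1$ ones followed by zeros. These vectors form a basis of $\mathbb R^{M+1}$, so there are a vector $\mathbf c$ and a matrix $\mathbf E$ with

$$\mathbf c^\top\boldsymbol\theta(z)=s_z,\qquad \mathbf E\,\boldsymbol\theta(z)=\boldsymbol\ell_{s_z}\qquad(z=0,\dots,M).\tag{3}$$

**The network.** Set

$$\mathbf h_0=\boldsymbol\theta(0),\qquad \mathbf h_t=\boldsymbol\theta\big(\mathbf c^\top\mathbf h_{t-1}+Ny_t\big).\tag{4}$$

This is (2) with $\mathbf U=\mathbf 1\mathbf c^\top$, $\mathbf V\mathbf e_y=Ny\mathbf 1$ and $b_j=1-j$. Each $\mathbf h_t$ equals $\boldsymbol\theta(z)$ for a position $z$ with $s_z=q_t$. This holds for $t=0$. If it holds for $t-1$, then $\mathbf h_t=\boldsymbol\theta(q_{t-1}+Ny_t)$, and the list has $q_t$ at that position. Hence $\mathbf f(\mathbf E\mathbf h_t)=p_{q_t}$ for all $t$, which proves equivalence with $M+1$ neurons.

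**Saving one neuron.** Two of the $N+1$ states $q_\iota$ and $\delta(q,0)$, $q\in Q$, coincide. We may therefore number $Q$ at the outset so that $s_{i-1}=s_i$ for $i=1$ or $i=2$. Since $\mathbf e_i=\boldsymbol\theta(i)-\boldsymbol\theta(i-1)$, (3) gives $c_i=0$ and $\mathbf E\mathbf e_i=\mathbf 0$. Nothing reads neuron $i$, so we delete it. ∎

This proves Theorem 4.1. Since $\mathbf c^\top\mathbf h_t=q_t$, the runs of the two models also correspond step by step, which is the strong equivalence noted by Svete and Cotterell.

**Example.** Take states $1,2$ with $q_\iota=1$. Let the symbol $0$ keep the state and the symbol $1$ switch it. The list is $s=(1,1,2,2,1)$. The vector $\mathbf c=(1,0,1,0,-1)$ consists of its first entry and its successive differences. On the input $101$, the network visits positions $0,3,2,4$, where the list holds the states $1,2,2,1$.

## 5 The Space Complexity of the Simulation

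Svete and Cotterell (2023, Thms. 5.1 and 5.2) also give lower bounds that are linear in $|Q|$ and in $|\Sigma|$.¹ From these they conclude that $\Omega(|\Sigma||Q|)$ neurons are needed in general. The separate bounds are correct. Whether their product is a lower bound depends on the output weights allowed.

¹ The printed statements quantify over all functions in $\omega(n)$. We read them as linear lower bounds, as the surrounding text does.

### 5.1 Real Output Weights

One family gives both linear bounds.

**Proposition 5.1.** *For each $n$ there is a minimal DPFSA with $|Q|=|\Sigma|=n$ such that every weakly equivalent softmax or sparsemax HRNN LM has size at least $n$.*

The product bound, however, is false in the model of Definition 3.1.

**Proposition 5.2.** *Lemma 4.2 also holds with size at most $3|Q|\sqrt{|\Sigma|}+1$.*

### 5.2 Infinite Output Weights

Lemma 4.2 and Proposition 5.2 subtract logits, which is impossible when a logit is $-\infty$. For extended softmax, the classical network is optimal up to a factor of two on the following family.

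**Proposition 5.3.** *With extended softmax:*

*(a) Size $|\Sigma||Q|$ suffices for every DPFSA (Svete and Cotterell, 2023).*

*(b) For each $n$, some minimal DPFSA with $|Q|=n$ and $|\Sigma|=2n$ requires size at least $n^2=|\Sigma||Q|/2$.*

## 6 Discussion

**What the proof removes.** The original argument builds one matrix for the children of a state and another for the states a symbol can reach. It shows that a neuron computes a conjunction and that this conjunction leaves exactly the right successor. It then constructs and verifies the output layer. In our proof, every parameter that depends on the transitions or probabilities comes from (3), which prescribes linear maps on a basis. The proof also shows that a rank-one recurrence and a one-dimensional symbol embedding suffice.

**A note on other activations.** Svete and Cotterell remark that their argument is harder to transfer to sigmoid or $\tanh$ units. Ours needs only a basis. For an activation $\sigma$, replace $\boldsymbol\theta(z)$ by $\big(\sigma(\beta(z+\frac12-j))\big)_{j=0}^M$.

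- For ReLU and $\beta=1$, these vectors form a triangular matrix with non-zero diagonal.
- For the sigmoid, they tend to the unary basis as $\beta\to\infty$.
- For $\tanh$, they tend to the vectors $2\boldsymbol\theta(z)-\mathbf 1$. These form a basis, since their successive differences are $2\mathbf e_1,\dots,2\mathbf e_M$ and their zeroth coordinate is $1$.

By continuity of the determinant, some finite $\beta$ gives a basis in each case. Equations (3) and (4) then define an Elman LM of size $|\Sigma||Q|+1$ that represents the DPFSA exactly.

## 7 Related Work

The construction of Minsky (1954) was extended to LMs by Svete and Cotterell (2023) and is presented again by Cotterell et al. (2023, Lemma 5.2.2). Svete et al. (2024) and Bollig (2026) use ReLU networks to simulate probabilistic automata that need not be deterministic. They also split states by incoming symbol and let the input select among the copies. Restricting this masking argument to DPFSAs gives the shortest earlier proof we know, which appears here as the proof of Proposition 5.3(a).

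Closest in spirit is the work of Alquézar and Sanfeliu (1995). As surveyed by Forcada (2002), they obtain the weights for an unweighted machine from a linear system over split states, with Minsky's network as a special case. Our network can be viewed as a particular solution of such a system. Interpolation with about one threshold unit per data point is classical (Huang and Huang, 1991; Sartori and Antsaklis, 1991), and Zhang et al. (2017) use a triangular system for ReLU units. Our contribution is to feed the interpolated value back through the address $q+Ny$ and so prove the LM theorem with its exact size.

For unweighted automata over a fixed alphabet, Dewdney (1977) and Indyk (1995) give smaller networks by more involved constructions. Siegelmann (1996) treats general activations.

The arguments for §5 also draw on earlier ideas. Proposition 5.1 is an explicit instance of Svete and Cotterell's rank argument, a form of the softmax bottleneck (Yang et al., 2018). Proposition 5.2 uses a standard decomposition of sparse Boolean matrices (see Tomon, 2025, Claim 2.2) and the standard test of equality by two thresholds. Proposition 5.3(b) uses the XOR obstruction, which also underlies the need for state splitting (Goudreau et al., 1994).

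## 8 Conclusion

A DPFSA is a table indexed by the sum $q+Ny$, and one layer of step functions interpolates any such table. Feeding the interpolated state back into the sum gives an equivalent HRNN LM.

## Limitations

The simplification concerns Lemma 4.2, since Lemma 4.1 was already immediate. It does not cover infinite output weights, for which we keep the classical construction. The recurrence uses integer parameters of magnitude up to $|\Sigma||Q|$, whereas Minsky's uses only $0$ and $\pm1$. The sigmoid and $\tanh$ versions assume exact arithmetic. We do not claim that Proposition 5.2 is tight.

## A Proofs for Section 5

Write $\mathbf h(\boldsymbol x)$ for the hidden state after the prefix $\boldsymbol x$.

### A.1 Recovering the Conditional Distributions

**Fact A.1.** *If the weights (1) sum to one, they determine the next-symbol distribution after every prefix of positive probability.*

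*Proof.* Let $w(\boldsymbol x)$ be the product of the conditional probabilities along $\boldsymbol x$. Let $P(\boldsymbol x)$ be the total weight of the strings that begin with $\boldsymbol x$. Since each conditional distribution sums to one, $P(\boldsymbol x)\le w(\boldsymbol x)$ and

$$\sum_{|\boldsymbol x|=t}w(\boldsymbol x)=1-\sum_{|\boldsymbol y|<t}p(\boldsymbol y)=\sum_{|\boldsymbol x|=t}P(\boldsymbol x).$$

Thus $w=P$. The conditional probabilities are $P(\boldsymbol xy)/P(\boldsymbol x)$ for $y\in\Sigma$ and $p(\boldsymbol x)/P(\boldsymbol x)$ for $\mathrm{EOS}$. ∎

Both lower-bound automata below stop with a fixed positive probability at every step, so their weights sum to one. Their states are reached with positive probability and have distinct distributions. By Fact A.1 they are minimal.

### A.2 Proof of Proposition 5.1

Take $Q=\Sigma=\{1,\dots,n\}$, $q_\iota=1$, $\delta(q,y)=y$, and

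$$p_q(y)=\frac{1+\mathbb 1\{y=q\}}{n+2}\qquad(y\in\overline\Sigma).$$

In a weakly equivalent network, the logits $\mathbf x=\mathbf E\mathbf h(q)$ satisfy $\mathbf f(\mathbf x)=p_q$ by Fact A.1. For softmax, $\mathbf x-\log p_q$ is a multiple of $\mathbf 1$. For sparsemax, $\mathbf x-p_q$ is a multiple of $\mathbf 1$, because $p_q$ lies in the relative interior of the simplex. In both cases

$$x_y-x_{\mathrm{EOS}}=\gamma\,\mathbb 1\{y=q\}\qquad(y\in\Sigma),$$

with $\gamma=\log2$ or $\gamma=1/(n+2)$, respectively. One linear map therefore sends $\mathbf h(1),\dots,\mathbf h(n)$ to linearly independent vectors, so $D\ge n$. ∎

### A.3 Proof of Proposition 5.2

Let $\Sigma=\{0,\dots,K-1\}$, $m=\lfloor\sqrt K\rfloor$ and $Y(q,r)=\{y:\delta(q,y)=r\}$. Call $(q,r)$ *large* if $|Y(q,r)|>m$. For each $q$, at most $\sqrt K$ pairs $(q,r)$ are large.

For $1\le i\le m$, let $a_{r,i}(q)$ be the $i$th smallest element of $Y(q,r)$ if that element exists and $(q,r)$ is not large. Otherwise let $a_{r,i}(q)=-1$. Then

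$$\begin{aligned}\mathbb 1\{\delta(q,y)=r\}={}&\sum_{q':\,(q',r)\text{ large}}H\big(\mathbb 1\{q=q'\}+\mathbb 1\{y\in Y(q',r)\}-1\big)\\&+\sum_{i=1}^m\Big[H\big(y-a_{r,i}(q)+1\big)-H\big(y-a_{r,i}(q)\big)\Big].\end{aligned}\tag{5}$$

The first sum handles the case that $(q,r)$ is large. The $i$th bracket equals $\mathbb 1\{y=a_{r,i}(q)\}$, so the second sum handles the other case.

Over all $r$, (5) contains at most $3|Q|\sqrt K$ Heaviside terms. Each has as its argument a function of $q$ plus a function of $y$. Collect them in a vector $H(\mathbf u_q+\mathbf v_y)$, and append one coordinate in which all $\mathbf u_q$ and $\mathbf v_y$ are zero. Let $\mathbf h_0$ be the unit vector of that coordinate. By (5), there is a matrix $\mathbf R$ with

$$\mathbf R\,H(\mathbf u_q+\mathbf v_y)=\mathbf e_{\delta(q,y)},\qquad\mathbf R\mathbf h_0=\mathbf e_{q_\iota}.$$

Put $\mathbf U=\sum_q\mathbf u_q\mathbf e_q^\top\mathbf R$, $\mathbf V\mathbf e_y=\mathbf v_y$, $\mathbf b=\mathbf 0$ and $\mathbf E=\sum_q\boldsymbol\ell_q\mathbf e_q^\top\mathbf R$. By induction $\mathbf R\mathbf h_t=\mathbf e_{q_t}$, and so $\mathbf E\mathbf h_t=\boldsymbol\ell_{q_t}$. ∎

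### A.4 Proof of Proposition 5.3

**(a)** This is the masked form of Minsky's construction. Index the neurons by $Q\times\Sigma$. Take $\mathbf b=\mathbf 0$ and $\mathbf h_0=\mathbf e_{(q_\iota,y)}$ for any $y$, and define the columns

$$\mathbf U\mathbf e_{(q,y)}=\sum_{a\in\Sigma}\mathbf e_{(\delta(q,a),a)},\qquad \mathbf V\mathbf e_a=-\sum_{r\in Q}\sum_{a'\ne a}\mathbf e_{(r,a')},\qquad \mathbf E\mathbf e_{(q,y)}=\log p_q.$$

The only positive coordinate of $\mathbf U\mathbf e_{(q,y)}+\mathbf V\mathbf e_a$ is $(\delta(q,a),a)$. By induction, $\mathbf h_t=\mathbf e_{(q_t,y_t)}$ for $t\ge1$. The next-symbol distribution is therefore $p_{q_t}$ for all $t\ge0$.

**(b)** Take $Q=\mathbb Z_n$, $q_\iota=0$ and $\Sigma=\mathbb Z_n\cup\{\tau_r:r\in\mathbb Z_n\}$. Put $\delta(q,a)=q+a$ for $a\in\mathbb Z_n$, and $\delta(q,\tau_r)=q$. Let $p_q$ be uniform on $\overline\Sigma\setminus\{\tau_q\}$.

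Consider a weakly equivalent network. For $a,b\in\mathbb Z_n$, the two-symbol prefix $ab$ has positive probability. By Fact A.1, the only symbol forbidden after it is $\tau_{a+b}$. Hence some neuron $j(a,b)$ is active in $\mathbf h(ab)$ and has output weight $-\infty$ for $\tau_{a+b}$. This neuron must be inactive in $\mathbf h(a'b')$ whenever $a'+b'\ne a+b$.

Suppose that two distinct pairs $(a,b)$ and $(a',b')$ receive the same neuron. Then $a+b=a'+b'$, so $a\ne a'$ and $b\ne b'$. The neuron is thus active after $ab$ and $a'b'$, and inactive after $ab'$ and $a'b$. By (2), its pre-activation after $ab$ has the form $u(a)+v(b)$. The sum

$$u(a)+v(b)+u(a')+v(b')$$

is then positive by the first two prefixes and non-positive by the other two, a contradiction. The $n^2$ neurons $j(a,b)$ are therefore distinct. ∎
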